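\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\CUS}{\operatorname{CUS}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{Universal and Parameter-free Gradient Sliding\\ When Only the Sum Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We develop a Parameter-Free Certified Universal Sliding (PFCUS) method for
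$\min_{x\in X}\{f_1(x)+f_2(x)\}$, where the sum is convex but both summands may be
nonconvex. Each $f_i$ has an $(M_i,\nu_i)$-H\"older continuous gradient in an
arbitrary norm, with $\nu_i\in(0,1]$. Without knowing these constants or the distance
to a solution, PFCUS finds an $\varepsilon$-solution with
$\cO((M_i/\varepsilon)^{2/(1+3\nu_i)})$ calls to each $f_i$, plus an additive
logarithm. This is the optimal order for a convex $f_i$ alone. For convex summands we
also allow $\nu_i=0$, and the (sub)gradient counts contain no logarithm. This removes
the logarithmic loss and the side conditions in the theorem of Wu, Ouyang, Zhang, and
Luo. In the Euclidean setting, a restarted version needs no target accuracy and adapts
to unknown growth.
\end{abstract}

\noindent\textbf{Key words.} composite optimization, gradient sliding, parameter-free
method, nonconvex summands

\noindent\textbf{MSC codes.} 90C25, 90C06, 90C60

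\section{Introduction}
We study first-order methods for the composite problem
\begin{equation}\label{eq:problem}
F^*:=\min_{x\in X}\{F(x):=f_1(x)+f_2(x)\},
\end{equation}
where $X\subseteq\mathbb R^n$ is closed and convex and a minimizer $x^*$ exists. A
\emph{call} to $f_i$ at $x\in X$ returns $f_i(x)$ and, on request, a (sub)gradient
$f_i'(x)$. Write $\ell_h(y;x):=h(x)+\ip{h'(x)}{y-x}$ for the linearization of a
function $h$, and let $F':=f_1'+f_2'$. For a given norm $\|\cdot\|$ and some unknown
$M_i>0$ and $\nu_i\in[0,1]$, we assume that for all $x,y\in X$,
\begin{gather}
|f_i(y)-\ell_{f_i}(y;x)|\le\tfrac{M_i}{1+\nu_i}\|y-x\|^{1+\nu_i},\qquad
\|f_i'(y)-f_i'(x)\|_*\le M_i\|y-x\|^{\nu_i},\label{eq:holder}\\
F(y)\ge\ell_F(y;x).\label{eq:convex}
\end{gather}
A function satisfying \eqref{eq:holder} is called $(M_i,\nu_i)$-H\"older. The
exponents $0$ and $1$ correspond to nonsmooth and smooth functions. For differentiable
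$f_i$, the second inequality in \eqref{eq:holder} implies the first. Condition
\eqref{eq:convex} asks for convexity of the sum only. We treat two cases:
\begin{description}[itemsep=0pt]
\item[Case N.] The summands may be nonconvex, and $\nu_1,\nu_2\in(0,1]$.
\item[Case C.] Each summand satisfies \eqref{eq:convex} by itself, and
$\nu_1,\nu_2\in[0,1]$.
\end{description}

Case N arises when a convex objective $F$ has a cheap model $f_1$, such as a loss on
local data or a coarse discretization. The correction $f_2=F-f_1$ is expensive to
evaluate. A good model makes $M_2$ small, but there is no reason for $f_2$ to be convex.

Let $V$ be a Bregman divergence compatible with the norm, let $x_0$ be the initial
point, and put
\begin{equation}\label{eq:Ncal}
V^*:=V(x_0,x^*),\qquad
\cN_i:=\Big(\frac{M_i(V^*)^{(1+\nu_i)/2}}{\varepsilon}\Big)^{\frac{2}{1+3\nu_i}}.
\end{equation}
A single convex H\"older function can be minimized to accuracy $\varepsilon$ with
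$\cO(1+\cN_i)$ gradients. This order is optimal in high-dimensional Euclidean space
\cite{NY,NN}, and universal methods attain it without knowing $(M_i,\nu_i)$
\cite{Lan15,Nes15}. Gradient sliding aims to keep this count for \emph{each} summand.
For convex summands with known constants, it was developed in \cite{Lan16} for
$(\nu_1,\nu_2)=(0,1)$, in \cite{LO22} for $(1,1)$, and in \cite{NG26} for general
exponents on bounded Euclidean domains.

The closest work to ours is the parameter-free method PFUGS of Wu, Ouyang, Zhang, and
Luo \cite{WOZL}. Their main result \cite[Theorem 5.4]{WOZL} assumes that both summands
are convex, that $\nu_2=1$, that an underestimate of $M_2$ is supplied, and that
\begin{equation}\label{eq:order}
M_2\le\overline M:=
\big(\tfrac{1-\nu_1}{(1+\nu_1)\varepsilon}\big)^{\frac{1-\nu_1}{1+\nu_1}}
M_1^{\frac2{1+\nu_1}}.
\end{equation}
With $Q:=\overline MV^*/\varepsilon$, it gives $\cO(\cN_2)$ gradients of $f_2$ and
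$\cO(\cN_1+\cN_2\log Q+\log^2Q)$ subgradients of $f_1$. For two smooth summands with
comparable constants, the latter bound loses a logarithmic factor.

Less is known when a summand is nonconvex. Kovalev et al.\ \cite{Kov22} obtain optimal
separate counts for a smooth convex function plus a smooth nonconvex one, in the
unconstrained Euclidean setting and with known constants. Jiang, Rodomanov, and Stich
\cite{JRS24} search adaptively for the similarity constant in a related Euclidean
method. The TIGER method \cite{TIGER} works in Bregman geometry under a cocoercivity
condition and a known strong convexity modulus; its complexity theorem counts the calls
to the expensive summand. For a single oracle, adaptation to both unknown smoothness
and unknown growth was recently achieved in \cite{JTZ26,KVDG26}. We know of no earlier
method with both counts \eqref{eq:Ncal} in Case N when an exponent is below one or the
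norm is general, even if all constants are given.

\subsection{Challenges of nonconvex summands and our contributions}
A sliding step freezes the gradient of one summand and runs an inner method on the
other. Two difficulties appear without convexity of the summands.

The first is that a linearization of a summand is no longer a lower bound, so
linearizations taken at different points cannot be added. The valid lower bounds are
the tangents of $F$, and these require both gradients at the \emph{same} point. The
inner method must therefore return a point whose own gradient certifies progress. A
small objective gap does not suffice.

The second is that the inner problem is nonconvex. If the frozen summand has exponent
below one, quadratic regularization cannot repair this. An example is
$f_1(x)=x^2-|x|^{3/2}$ and $f_2(x)=|x|^{3/2}$ on $[-1,1]$.

We resolve both difficulties by repeatedly contracting the feasible set toward the
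latest inner solution. Each contraction shrinks the curvature and the nonconvexity of
the inner problem by fixed factors. The resulting inequalities telescope into a
gradient certificate in any Bregman geometry. We obtain three results.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item In Case N, PFCUS makes $\cO(\nu_i^{-6}\cN_i)$ calls to each $f_i$, plus an
additive logarithm that pays for the unknown $V^*$.
\item In Case C, it evaluates $1+\cO(\cN_i)$ subgradients of each $f_i$. Neither
summand has to be smooth, and neither \eqref{eq:order} nor an initial underestimate is
needed.
\item In the Euclidean setting, the counts remain separated when the target accuracy
and the growth of $F$ are unknown as well.
\end{enumerate}
The only structural information given to the method is which case to run. In (i), (ii),
and all later sections, $\cO(\cdot)$ hides absolute constants, which we have not tried
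to optimize.

\subsection{Organization and main results}
Section~\ref{sec:prelim} analyzes an accelerated method on nearly convex functions.
Section~\ref{sec:contract} introduces the contraction strategy and builds one sliding
step from it. Section~\ref{sec:CUS} schedules these steps for a trial radius.
Section~\ref{sec:PF} removes the radius and proves the main result,
Theorem~\ref{thm:main}, which contains (i) and (ii). Section~\ref{sec:ext} proves
(iii) and gives a randomized variant for nonconvex summands with exponent zero.
Section~\ref{sec:conclusion} concludes. Two computational proofs appear in the appendix.

\section{Preliminary: acceleration on nearly convex functions}\label{sec:prelim}
Let $\omega$ be continuously differentiable and $1$-strongly convex on $X$, and let
$V(z,u):=\omega(u)-\omega(z)-\ip{\nabla\omega(z)}{u-z}$. For the entropy on a simplex,
it suffices as usual that $\omega$ is differentiable on the relative interior and that
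$x_0$ lies there. We assume that
$z^+=\argmin_{u\in X}\{\ell(u)+\lambda V(z,u)\}$ is computable for affine $\ell$ and
$\lambda>0$. Its optimality condition gives the three-point inequality
\begin{equation}\label{eq:three}
\ell(z^+)+\lambda V(z,z^+)+\lambda V(z^+,u)\le\ell(u)+\lambda V(z,u),
\qquad\forall u\in X.
\end{equation}

This section and the next use normalized units. We fix a center $c\in X$ and a scale
$r>0$, and write
\[
|v|:=\|v\|/r,\qquad |p|_*:=r\|p\|_*,\qquad W(u):=V(c,u)/r^2,\qquad
q(\nu):=\tfrac{1+3\nu}{2}.
\]
Then $W$ is $1$-strongly convex for $|\cdot|$, $W(c)=0$, and
$W(u)\ge\frac12|u-c|^2$. In these two sections H\"older constants refer to $|\cdot|$.
For $\beta\ge0$ and $\eta\in[0,1]$, we call $h$ \emph{$(\beta,\eta)$-convex} if
\begin{equation}\label{eq:nearly}
\ell_h(u;y)\le h(u)+\beta|u-y|^{1+\eta},\qquad\forall u,y\in X.
\end{equation}
We often use that $a^{1+\eta}\le1+a^2$ and $a^\eta\le1+a$ for $a\ge0$.

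Algorithm~\ref{alg:A} is the similar-triangles form of the accelerated method
\cite{Tseng,GN18}, with a descent test of the type used in \cite{Nes15}. It has a fixed
budget $K$ and reports failure instead of backtracking.

\begin{algorithm}[ht]
\caption{Accelerated subroutine $\cA(h,\lambda,\theta,K)$, where $\lambda,\theta>0$}
\label{alg:A}
\begin{algorithmic}[1]
\State Set $v_0=w_0=c$, $b_k=\frac{2k}{K(K+1)}$, $B_k=\frac{k(k+1)}{K(K+1)}$, and
$\alpha_k=b_k/B_k=\frac2{k+1}$
\For{$k=1,\dots,K$}
\State $y_k=(1-\alpha_k)v_{k-1}+\alpha_kw_{k-1}$
\State $w_k=\argmin_{u\in X}\psi_k(u)$, where
$\psi_k(u):=\sum_{j\le k}b_j\ell_h(u;y_j)+(\theta+\lambda B_k)W(u)$
\State $v_k=(1-\alpha_k)v_{k-1}+\alpha_kw_k$
\State \textbf{Fail} if
$B_k[h(v_k)-\ell_h(v_k;y_k)]>\frac\theta2(|w_k-w_{k-1}|^2+\frac1K)$
\EndFor
\State Output $v=v_K$ and $\ell=\sum_{k\le K}b_k\ell_h(\cdot;y_k)$
\end{algorithmic}
\end{algorithm}

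The next lemma shows that the error caused by nonconvexity does not grow with $K$ and
can be absorbed by the term $\lambda W$. Its proof is in the appendix.

\begin{lemma}\label{lem:A}
\begin{enumerate}[label=(\alph*)]
\item If $h$ is $(\kappa,\nu)$-H\"older and $4\kappa\le\theta K^{q(\nu)}$, then $\cA$
does not fail.
\item Suppose that $\cA$ does not fail and that $h$ is $(\beta,\eta)$-convex. Let
$S:=\sum_kb_kW(w_k)$. Then $W(v)\le S$, $\sum_kb_k|y_k-c|^2\le20S$, and for all
$u\in X$,
\begin{align}
h(v)+(\lambda-40\beta)S&\le\ell(u)+(\lambda+\theta)W(u)+\tfrac\theta2+\beta,
\label{eq:A1}\\
\ell(u)&\le h(u)+\beta(1+4W(u)+40S).\label{eq:A2}
\end{align}
\end{enumerate}
\end{lemma}

We also need a bound on the effect of a gradient error. For $w,u\in X$ and $a\ge0$,
\begin{equation}\label{eq:cross}
|e|_*\le a(1+|w-c|)\quad\Longrightarrow\quad\ip{e}{w-u}\le a(1+4W(w)+2W(u)).
\end{equation}
Indeed, with $P=|w-c|$ and $P'=|u-c|$, we have $(1+P)(P+P')\le1+2P^2+P'^2$.

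\section{Contraction strategy for the sliding subproblem}\label{sec:contract}
Lemma~\ref{lem:A} controls function values. In this section we upgrade it to an
inequality for the gradient at the output point, at the same order of cost.

\subsection{A contraction subroutine}
Algorithm~\ref{alg:B} runs $\cA$ on a sequence of functions $h_j$. Each is the previous
function restricted to a half-size copy of $X$ and rescaled. Solving a sequence of
increasingly local problems is the principle of recursive and accumulative
regularization \cite{AZ18,LOZ23}, which add Euclidean quadratics to a convex function.
Contraction needs no Euclidean structure, and it also reduces the defect in
\eqref{eq:nearly}.

\begin{algorithm}[ht]
\caption{Contraction subroutine $\cB(h,K)$}\label{alg:B}
\begin{algorithmic}[1]
\State Set $h_0=h$, $J=\lfloor\sqrt K\rfloor$, $\theta=\frac1{48}$,
$\theta_j=\frac{\theta}{(j+1)^2}$, $a_0=\frac14$, and $a_{j+1}=a_j+3\theta_j$
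\For{$j=0,\dots,J-1$}
\State Get the point $v^j$ from
$\cA(h_j,\,a_j+4\theta_j,\,\theta_j,\,\lceil K/(j+1)^2\rceil)$;
\textbf{fail} if $\cA$ fails
\State Define $h_{j+1}(u)=2h_j(\frac{v^j+u}2)$, so that
$h_{j+1}'(u)=h_j'(\frac{v^j+u}2)$
\EndFor
\State $u^J=\argmin_{u\in X}\{\ip{h_J'(c)}{u}+(a_J+4\theta)W(u)\}$\label{line:last}
\State \textbf{Fail} if $|h_J'(u^J)-h_J'(c)|_*>\theta(1+|u^J-c|)$\label{line:test}
\State Output $w=u^0$, where $u^j=\frac12(v^j+u^{j+1})$ for $j=J-1,\dots,0$
\end{algorithmic}
\end{algorithm}

Each $h_j$ has the form $2^jh(c_j+2^{-j}u)$ for one stored vector $c_j$. A call to
$h_j$ is therefore a single call to $h$ at a point of $X$.

\begin{proposition}\label{prop:B}
Subroutine $\cB$ makes at most $10K$ calls to $h$. If it does not fail, one of them is
at $w$. Moreover, for $\nu,\eta\in(0,1]$:
\begin{enumerate}[label=(\alph*)]
\item If $h$ is $(\kappa,\nu)$-H\"older and $K^{q(\nu)}\ge2^{21}\nu^{-3}\kappa$, then
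$\cB$ does not fail.
\item If $\cB$ does not fail and $h$ is $(\beta,\eta)$-convex with
$\beta\le2^{-14}\eta^2$, then
\begin{equation}\label{eq:strong}
\ip{h'(w)}{w-u}+\tfrac14W(w)\le\tfrac12W(u)+\tfrac1{16},\qquad\forall u\in X.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
For $j<J$ we have $(j+1)^2\le K$, so the budgets sum to at most
$2K\sum_j(j+1)^{-2}\le4K$. Each iteration of $\cA$ makes two calls.
Lines~\ref{line:last} and~\ref{line:test} make two more, and the call to $h_J$ at $u^J$
is a call to $h$ at $w$. This proves the count. Below we use the elementary bound
\begin{equation}\label{eq:sup}
(j+1)^m2^{-j\nu}\le2\Big(\frac{m}{\mathrm e\,\nu\ln2}\Big)^m,
\qquad j\ge0,\ m>0,\ \nu\in(0,1].
\end{equation}

(a) By induction, $h_j$ is $(2^{-j\nu}\kappa,\nu)$-H\"older. Take
$m=2+2q(\nu)=3+3\nu\le6$ in \eqref{eq:sup}. Since $\nu^{-3\nu}\le\mathrm e^{3/\mathrm e}$,
the right-hand side is at most $2^{13}\nu^{-3}$. As $4/\theta\le2^8$, the hypothesis
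gives
\[
4\cdot2^{-j\nu}\kappa\le\theta_j\big(K/(j+1)^2\big)^{q(\nu)},\qquad\forall j\ge0.
\]
For $j<J$, Lemma~\ref{lem:A}(a) shows that $\cA$ does not fail. For $j=J$ we have
$(J+1)^2>K$, so $2^{-J\nu}\kappa\le\theta$ and line~\ref{line:test} does not fail.

(b) By induction, $h_j$ is $(\beta_j,\eta)$-convex with $\beta_j=2^{-j\eta}\beta$.
By \eqref{eq:sup}, $(j+1)^22^{-j\eta}\le3\eta^{-2}$, and hence
$84\beta_j\le\theta_j$. Fix $j<J$ and let $\lambda=a_j+4\theta_j$. Since
$\lambda\ge80\beta_j$ and $S\ge W(v^j)$, inequalities \eqref{eq:A1} and \eqref{eq:A2}
give
\[
h_j(v^j)-h_j(u)+(\lambda-80\beta_j)W(v^j)
\le(\lambda+\theta_j+4\beta_j)W(u)+\tfrac{\theta_j}2+2\beta_j.
\]
By \eqref{eq:nearly} and $|v^j-u|^2\le4W(v^j)+4W(u)$,
\[
\ip{h_j'(u)}{v^j-u}\le h_j(v^j)-h_j(u)+\beta_j(1+4W(v^j)+4W(u)).
\]
Add these two inequalities. Using $84\beta_j\le\theta_j$, $\lambda-\theta_j=a_{j+1}$,
and $\lambda+2\theta_j=2a_{j+1}-a_j$, we get
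\begin{equation}\label{eq:minty}
\ip{h_j'(u)}{v^j-u}+a_{j+1}W(v^j)\le(2a_{j+1}-a_j)W(u)+\theta_j,
\qquad\forall u\in X.
\end{equation}

The gradient in \eqref{eq:minty} is taken at the comparison point, which we may choose
after the whole run. We choose $u=u^j$. By construction,
$h_j'(u^j)=h_{j+1}'(u^{j+1})$, so all these gradients equal $p:=h'(w)$. Also
$v^j-u^j=u^j-u^{j+1}$, and convexity of $W$ gives
$W(v^j)\ge2W(u^j)-W(u^{j+1})$. Thus \eqref{eq:minty} yields
\begin{equation}\label{eq:tele}
\ip{p}{u^j-u^{j+1}}+a_jW(u^j)\le a_{j+1}W(u^{j+1})+\theta_j,\qquad 0\le j<J.
\end{equation}
Finally, the minimality of $u^J$, the test in line~\ref{line:test}, and
\eqref{eq:cross} give
\[
\ip{p}{u^J-u}+a_JW(u^J)\le(a_J+6\theta)W(u)+\theta,\qquad\forall u\in X.
\]
Add this to the sum of \eqref{eq:tele}. Since $\sum_j\theta_j\le2\theta$, we have
$a_J+6\theta\le\frac14+12\theta=\frac12$, and the constant terms total at most
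$3\theta=\frac1{16}$. This proves \eqref{eq:strong}.
\end{proof}

\subsection{Proposed sliding step}
Let $\Phi=\phi_\inn+\phi_\out$ satisfy \eqref{eq:convex}. Suppose that the summands are
$(\kappa_\inn,\nu_\inn)$- and $(\kappa_\out,\nu_\out)$-H\"older and fall under Case C
or Case N. A \emph{certificate} is a point $w\in X$ together with an affine function
$\ell$ such that $\ell\le\Phi$ on $X$ and
\begin{equation}\label{eq:cert}
\Phi(w)\le\min_{u\in X}\{\ell(u)+W(u)\}+1.
\end{equation}
Algorithm~\ref{alg:S} either finds a certificate or names a summand that needs more
calls.

\begin{algorithm}[ht]
\caption{Sliding step $\cS(\phi_\inn,\phi_\out,K)$}\label{alg:S}
\begin{algorithmic}[1]
\State Set $h=\phi_\inn+\ell_{\phi_\out}(\cdot;c)$
\State Case C: compute $(w,\ell)=\cA(h,\frac12,\frac12,K)$
\State Case N: compute $w=\cB(h,K)$ and, if it succeeds, set $\ell=\ell_\Phi(\cdot;w)$
\State If the subroutine failed, \textbf{reject} and name $\phi_\inn$
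\State Otherwise output $(w,\ell)$ if \eqref{eq:cert} holds, and \textbf{reject} and
name $\phi_\out$ if it does not
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:S}
Let $\chi(\nu):=8$ in Case C and $\chi(\nu):=2^{21}\nu^{-3}$ in Case N.
\begin{enumerate}[label=(\alph*)]
\item Every output of $\cS$ is a certificate.
\item $\cS$ names $\phi_\inn$ only if $K^{q(\nu_\inn)}<\chi(\nu_\inn)\kappa_\inn$. It
names $\phi_\out$ only if $1<\chi(\nu_\out)\kappa_\out$.
\item $\cS$ makes at most $10K$ calls to $\phi_\inn$. It calls $\phi_\out$ at $c$ and,
unless it names $\phi_\inn$, at $w$. In Case C the call at $w$ needs only the value.
\end{enumerate}
\end{proposition}

\begin{proof}
In Case C, convexity of the summands gives $\ell\le h\le\Phi$. In Case N, $\ell$ is a
tangent of the convex function $\Phi$. This proves (a). Part (c) follows from the
description and Proposition~\ref{prop:B}. Since $h$ is
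$(\kappa_\inn,\nu_\inn)$-H\"older, the first claim of (b) follows from
Lemma~\ref{lem:A}(a) and Proposition~\ref{prop:B}(a).

For the second claim, suppose that the subroutine succeeds and that
$\kappa:=\kappa_\out\le1/\chi(\nu_\out)$. We verify \eqref{eq:cert}. In Case C,
inequality \eqref{eq:A1} with $\beta=0$ gives, for all $u\in X$,
\[
\Phi(w)\le h(w)+\tfrac18(1+2W(w))\le\ell(u)+W(u)+\tfrac38.
\]
In Case N, $h$ differs from $\Phi-\phi_\out$ by an affine function, so
\begin{equation}\label{eq:hnearly}
\ell_h(u;y)-h(u)=[\ell_\Phi(u;y)-\Phi(u)]+[\phi_\out(u)-\ell_{\phi_\out}(u;y)]
\le\kappa|u-y|^{1+\nu_\out}.
\end{equation}
As $\kappa\le2^{-14}\nu_\out^2$, inequality \eqref{eq:strong} holds. Moreover,
$|\Phi'(w)-h'(w)|_*=|\phi_\out'(w)-\phi_\out'(c)|_*\le\kappa(1+|w-c|)$. By
\eqref{eq:cross},
\[
\Phi(w)-\ell(u)=\ip{\Phi'(w)}{w-u}
\le(4\kappa-\tfrac14)W(w)+(\tfrac12+2\kappa)W(u)+\tfrac1{16}+\kappa\le W(u)+1.\qedhere
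\]
\end{proof}

Each condition in (b) involves only the constants of the summand that is named. This
is why the two counts will separate.

\section{Prototype: Certified Universal Sliding (CUS)}\label{sec:CUS}
We now build a method whose inputs are an initial point, a trial radius $\rho>0$, and a
tolerance $\delta>0$. Its cost is expressed through
\[
N_i(\rho,\delta):=\big(M_i\rho^{1+\nu_i}/\delta\big)^{1/q(\nu_i)},\qquad
C_i:=(4\chi(\nu_i))^{1/q(\nu_i)}.
\]
Since $q\ge\frac12$, we have $C_i\le2^{10}$ in Case C and $C_i=\cO(\nu_i^{-6})$ in
Case N.

\subsection{Proposed CUS algorithm}
The outer loop of Algorithm~\ref{alg:CUS} is a contracting proximal scheme \cite{DN20}.
In Case N its update of $z$ is an extragradient step, as in \cite{MS13,Kov22}. Progress
is measured by a time $t\in[0,1]$. Each summand has a counter $T_i$, which up to a
constant is its current number of calls per unit time. The summand with the smaller
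counter is frozen. The roles can change during a run, so no ordering of the summands is
required.

\begin{algorithm}[ht]
\caption{Main procedure $\CUS(x_0,\rho,\delta)$}\label{alg:CUS}
\begin{algorithmic}[1]
\State Set $t=0$, $x=z=x_0$, and $T_1=T_2=1$
\While{$t<1$}
\State Set $(\inn,\out)=(1,2)$ if $T_1\ge T_2$, and $(\inn,\out)=(2,1)$ otherwise
\State Set $\tau=1/T_\out$, $K=T_\inn\tau$, $\gamma=1-t^2/(t+\tau)^2$, $c=z$, and
$r=\rho\sqrt\tau$
\State Define $\phi_i(u)=\frac{(t+\tau)^2}{\delta\tau}f_i((1-\gamma)x+\gamma u)$ and
run $\cS(\phi_\inn,\phi_\out,K)$
\State If $\cS$ rejects and names $\phi_i$, set $T_i\gets2T_i$
\State If $\cS$ outputs $(w,\ell)$, set $x\gets(1-\gamma)x+\gamma w$,
$z\gets\argmin_X\{\ell+W\}$, $t\gets t+\tau$
\EndWhile
\State Output $x$
\end{algorithmic}
\end{algorithm}

We call one pass through the loop an \emph{attempt}. The counters are nondecreasing
powers of two. Hence $K$ is a positive integer, $t$ is a multiple of $\tau$, and
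$t+\tau\le1$. After an attempt that names the inner summand, the quantities $\out$,
$\tau$, $t$, $x$, and $z$ are unchanged. The next attempt then reuses the call to
$\phi_\out$ at $c$.

\subsection{Convergence analysis of CUS}
\begin{lemma}\label{lem:named}
An attempt names $\phi_i$ only if $T_i<C_iN_i(\rho,\delta)$. In particular, CUS
terminates.
\end{lemma}

\begin{proof}
We have $\gamma\le2\tau/(t+\tau)$ and $t+\tau\le1$. Therefore $\phi_i$ is
$(\kappa_i,\nu_i)$-H\"older for $|\cdot|$ with
\begin{equation}\label{eq:kappa}
\kappa_i=\frac{(t+\tau)^2}{\delta\tau}M_i(\gamma\rho\sqrt\tau)^{1+\nu_i}
\le4\tau^{q(\nu_i)}\frac{M_i\rho^{1+\nu_i}}\delta
=4\big(\tau N_i(\rho,\delta)\big)^{q(\nu_i)}.
\end{equation}
Since $T_\inn\tau=K$ and $T_\out\tau=1$, both conditions in
Proposition~\ref{prop:S}(b) read $(T_i\tau)^{q(\nu_i)}<\chi(\nu_i)\kappa_i$. With
\eqref{eq:kappa}, this is the claim. The counters thus stay bounded, so there are
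finitely many rejections and $\tau$ is bounded away from zero.
\end{proof}

\begin{proposition}\label{prop:conv}
The output $x$ of $\CUS(x_0,\rho,\delta)$ satisfies
\begin{equation}\label{eq:conv}
F(x)-F(u)\le\delta\big(1+V(x_0,u)/\rho^2\big),\qquad\forall u\in X.
\end{equation}
\end{proposition}

\begin{proof}
Consider an accepted attempt, with new iterates $x^+$ and $z^+$. By \eqref{eq:cert},
\eqref{eq:three}, and $\ell\le\Phi$,
\begin{equation}\label{eq:onestep}
\Phi(w)\le\Phi(u)+\frac{V(z,u)-V(z^+,u)}{\rho^2\tau}+1.
\end{equation}
Multiply by $\delta\tau$ and use $F((1-\gamma)x+\gamma u)\le(1-\gamma)F(x)+\gamma F(u)$.
This gives
\[
(t+\tau)^2[F(x^+)-F(u)]
\le t^2[F(x)-F(u)]+\tfrac{\delta}{\rho^2}[V(z,u)-V(z^+,u)]+\delta\tau.
\]
Summing over the accepted attempts, whose lengths $\tau$ total one, proves
\eqref{eq:conv}.
\end{proof}

\subsection{Complexity of CUS}
As in \cite{WOZL}, the work lost in rejected attempts is bounded by a geometric series.

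\begin{theorem}\label{thm:CUS}
$\CUS(x_0,\rho,\delta)$ makes at most $60+120C_iN_i(\rho,\delta)$ calls to $f_i$. In
Case C it evaluates $f_i'$ at no more than $120C_iN_i(\rho,\delta)$ points other than
$x_0$.
\end{theorem}

\begin{proof}
Let $\overline T_i$ be the final value of $T_i$. By Lemma~\ref{lem:named}, either
$\overline T_i=1$ or $\overline T_i<2C_iN_i(\rho,\delta)$. We show that $f_i$ is called
at most $60\overline T_i$ times.

The accepted attempts have total length one. Among the attempts that name the outer
summand, each pair $(\out,T_\out)$ occurs at most once. Their total length is therefore
at most $2\sum_{j\ge0}2^{-j}=4$. By Proposition~\ref{prop:S}(c), any attempt calls $f_i$
at most $10T_i\tau$ times. These two kinds of attempts thus account for at most
$50\overline T_i$ calls.

Now consider the attempts that name the inner summand. If $i$ is the outer index, the
only call to $f_i$ is reused in the next attempt, and we charge it there. If $i$ is the
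inner index, the attempt costs at most $10T_i$ calls and doubles $T_i$. These costs sum
to at most $10\overline T_i$.

It remains to prove the second claim when $\overline T_i=1$. Then every attempt has
$\tau=1$, $t=0$, $\gamma=1$, and $c=x_0$. If $i$ is outer, $f_i'$ is needed only at $c$.
If $i$ is inner, then $K=1$ and $f_i'$ is needed only at $y_1=c$.
\end{proof}

If $V^*$ is known, one run with $\rho=\sqrt{V^*}$ and $\delta=\varepsilon/2$ returns an
$\varepsilon$-solution after $\cO(1+C_i\cN_i)$ calls to each $f_i$.

\section{Parameter-free certified universal sliding (PFCUS)}\label{sec:PF}
A radius that is too large is expensive, and one that is too small gives a weak
guarantee. Algorithm~\ref{alg:PF} first shrinks the radius until one attempt suffices,
and then doubles it. This two-phase search, and the reuse of the gradients at $x_0$,
follow the treatment of the first iteration in \cite{WOZL}.

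\begin{algorithm}[ht]
\caption{Proposed PFCUS algorithm}\label{alg:PF}
\begin{algorithmic}[1]
\State Input: $x_0\in X$, $\varepsilon>0$, and an arbitrary $\rho_0>0$
\State Set $\delta=\varepsilon/2$ and $\rho=\rho_0$; store $f_1'(x_0)$ and $f_2'(x_0)$
\State While the first attempt of $\CUS(x_0,\rho,\delta)$ is rejected, abandon that run
and halve $\rho$\label{line:probe}
\State For $j=0,1,2,\dots$, run $\CUS(x_0,2^j\rho,\delta)$ and keep the output with the
least value of $F$\label{line:runs}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:holder}, \eqref{eq:convex}, and $V^*>0$. Let $\cN_i$ be as in
\eqref{eq:Ncal}, and put
\[
\Lambda:=1+\big|\log_2(\rho_0/\sqrt{V^*})\big|+\log_2(1+C_1\cN_1+C_2\cN_2).
\]
There is a run in line~\ref{line:runs} after which the point kept by PFCUS is always an
$\varepsilon$-solution, and up to the end of which the following bounds hold for both
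$i=1$ and $i=2$.
\begin{enumerate}[label=(\alph*)]
\item In Case N, the number of calls to $f_i$ is $\cO(\nu_i^{-6}\cN_i+\Lambda)$.
\item In Case C, the number of evaluations of $f_i'$ is $1+\cO(\cN_i)$, and the number
of function values of $f_i$ is $\cO(\cN_i+\Lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R=\sqrt{V^*}$, and consider the first run in line~\ref{line:runs} whose radius is
at least $R$. By \eqref{eq:conv}, its output is an $\varepsilon$-solution.

We first count the runs. The quantity $N_i(\rho,\delta)$ is proportional to $\rho$
raised to the power $2(1+\nu_i)/(1+3\nu_i)\in[1,2]$, and $N_i(R,\delta)\le4\cN_i$. Let
\[
\rho_*:=R/(1+4C_1\cN_1+4C_2\cN_2).
\]
For $\rho\le\rho_*$ we have $C_iN_i(\rho,\delta)<1$ for both $i$, so no attempt is
rejected, by Lemma~\ref{lem:named}. Hence line~\ref{line:probe} ends with a radius
$\rho_1\ge\min\{\rho_0,\rho_*/2\}$. It makes $1+\log_2(\rho_0/\rho_1)=\cO(\Lambda)$
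attempts. Each of them has $K=1$ and costs $\cO(1)$ calls, and in Case C it uses
subgradients only at $x_0$. Line~\ref{line:runs} then needs at most
$2+\max\{0,\log_2(R/\rho_1)\}=\cO(\Lambda)$ runs.

If $\rho_1\ge R$, the only run needed repeats the single accepted attempt of
line~\ref{line:probe}, and the proof is complete. Otherwise all radii used in
line~\ref{line:runs} are below $2R$. Summing over these radii,
\[
\sum_\rho N_i(\rho,\delta)\le2N_i(2R,\delta)\le32\cN_i.
\]
By Theorem~\ref{thm:CUS}, the total number of calls to $f_i$ is
$\cO(C_i\cN_i+\Lambda)$. In Case C, the same theorem bounds the evaluations of $f_i'$
away from $x_0$ by $\cO(C_i\cN_i)$, and $f_i'(x_0)$ is evaluated once. The bounds on
$C_i$ give (a) and (b).
\end{proof}

We close with a comparison to \cite[Theorem 5.4]{WOZL}. As there, the theorem bounds
the work done until an $\varepsilon$-solution is held, and it provides no stopping test.
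The hypothesis in \cite{WOZL} is that each summand $f$ is convex on $\mathbb R^n$ and
satisfies $f(y)-\ell_f(y;x)\le\frac M{1+\nu}\|y-x\|^{1+\nu}$ there. This implies
\eqref{eq:holder} with constant $2M$, because for $\|d\|=\|y-x\|$,
\[
\ip{f'(y)-f'(x)}{d}\le f(y+d)-\ell_f(y+d;x)\le2M\|y-x\|^{1+\nu}.
\]
Part (b) therefore applies to every problem covered there. It deletes the terms
$\cN_2\log Q+\log^2Q$, and it drops the assumptions $\nu_2=1$, \eqref{eq:order}, and
the initial underestimate. Part (a) shows that for positive exponents the same leading
orders hold when neither summand is convex. These orders cannot be improved in
general, since one summand may be zero.

\section{Extensions}\label{sec:ext}

\subsection{Unknown accuracy and unknown growth}
In this subsection the norm is Euclidean and $V(z,u)=\frac12\|u-z\|^2$. Let $X^*$ be
the solution set, $\Delta(x):=F(x)-F^*$, and $D(x):=\dist(x,X^*)$. Suppose that
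$x_0\notin X^*$ and that, for some unknown $H>0$ and $\sigma\in[0,\frac12]$,
\begin{equation}\label{eq:growth}
D(x)\le H\Delta(x)^\sigma\qquad\text{for all $x\in X$ with $F(x)\le F(x_0)$.}
\end{equation}
Quadratic growth with modulus $\mu$ corresponds to $\sigma=\frac12$ and
$H=\sqrt{2/\mu}$. For $\sigma=0$ the condition reads $D(x)\le H$, which holds for some
$H$ whenever the initial sublevel set is bounded.

Algorithm~\ref{alg:R} is a guess-and-check restart scheme in the spirit of
\cite{LOZ23,JTZ26}. It starts from any $\rho_0\in(0,D(x_0)]$. As in \cite{JTZ26}, no
problem constant is needed for this. Any $\hat x\in X$ with $F(\hat x)<F(x_0)$ gives
the valid choice $\rho_0=(F(x_0)-F(\hat x))/\|F'(x_0)\|$.

\begin{algorithm}[ht]
\caption{Restarted CUS}\label{alg:R}
\begin{algorithmic}[1]
\State Set $y=x_0$, $\rho=\rho_0$, and $s=s_0:=\|F'(x_0)\|$
\Loop
\State Let $x$ be whichever of $y$ and $\CUS(y,\rho,s\rho)$ has the smaller value of $F$
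\State Let $y$ be whichever of $x$ and $\CUS(x,\rho,s\rho)$ has the smaller value of $F$
\State If $F(x)-F(y)>2s\rho$, double $\rho$; otherwise halve both $\rho$ and $s$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:growth}
Assume Case C or Case N, together with \eqref{eq:growth}. Put
$\varepsilon_0:=(Hs_0)^{1/(1-\sigma)}$, $\zeta_i:=1-\sigma(1+\nu_i)$,
\[
G_i(\varepsilon):=\Big(\frac{M_iH^{1+\nu_i}}{\varepsilon^{\zeta_i}}\Big)^{\frac2{1+3\nu_i}},
\qquad
\Lambda':=1+\log_2\frac{\varepsilon_0}\varepsilon+\log_2\frac{H\varepsilon_0^\sigma}{\rho_0}.
\]
Then $\Delta(x_0)\le\varepsilon_0$. For every $\varepsilon\in(0,\varepsilon_0]$,
Algorithm~\ref{alg:R} reaches $\Delta(y)\le\varepsilon$ after
\[
\cO\Big(\Lambda'+C_i\,\min\{\nu_i^{-1},\Lambda'\}\,
\min\{\zeta_i^{-1},1+\log_2(\varepsilon_0/\varepsilon)\}\,G_i(\varepsilon)\Big)
\]
calls to each $f_i$, with the convention $1/0=\infty$.
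\end{theorem}

\begin{proof}
Let $R_s:=(Hs^\sigma)^{1/(1-\sigma)}$. Since $\sigma\le\frac12$, we have
$R_s/2\le R_{s/2}\le R_s$. All points $x$ and $y$ lie in the initial sublevel set. For
such points \eqref{eq:growth} says that, for $m>0$,
\begin{equation}\label{eq:imp}
\Delta(x)\le sm\quad\Longrightarrow\quad D(x)\le R_s^{1-\sigma}m^\sigma.
\end{equation}
We claim that at the start of every round,
\begin{equation}\label{eq:inv}
\rho\le32R_s\qquad\text{and}\qquad\Delta(y)\le16s\max\{\rho,4R_s\}.
\end{equation}
Initially $\Delta(x_0)\le s_0D(x_0)$, so \eqref{eq:imp} gives $D(x_0)\le R_{s_0}$. This
proves \eqref{eq:inv} for the first round, and also
$\Delta(x_0)\le s_0R_{s_0}=\varepsilon_0$.

Suppose that a round starts with $\rho\ge16R_s$. By \eqref{eq:inv} and \eqref{eq:imp},
$D(y)\le16^{2\sigma-1}\rho\le\rho$. Then \eqref{eq:conv} gives
$\Delta(x)\le\frac32s\rho$, so this round does not double $\rho$. Doubling rounds thus
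have $\rho<16R_s$, and they preserve \eqref{eq:inv}.

In a halving round, \eqref{eq:conv} gives $F(x)\le F(u)+4s\rho$ for all $u\in X$ with
$\|u-x\|\le\rho$. If $D(x)\le\rho$, it follows that $\Delta(x)\le4s\rho$. Otherwise,
take $u$ at distance $\rho$ from $x$ on the segment to the nearest minimizer. Convexity
gives $\Delta(x)\le4sD(x)$, and \eqref{eq:imp} then gives $D(x)\le4R_s$. In both cases
the new $y$ satisfies $\Delta(y)\le4s\max\{\rho,4R_s\}$. Since $R_{s/2}\ge R_s/2$,
both parts of \eqref{eq:inv} hold after halving. The claim is proved.

Call the rounds with $s=s_l:=2^{-l}s_0$ \emph{level $l$}, and let
$\varepsilon_l:=s_lR_{s_l}$. Then $\varepsilon_{l+1}\le\varepsilon_l/2$ and
$R_{s_l}=H\varepsilon_l^\sigma$. By \eqref{eq:inv}, every level is finite, and
$\Delta(y)\le512\varepsilon_l$ when level $l$ begins. It suffices to count the calls in
the levels with $\varepsilon_l>\varepsilon/512$. There are
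$\cO(1+\log_2(\varepsilon_0/\varepsilon))$ such levels.

The ratio $\rho/s$ changes only in doubling rounds. It starts at $\rho_0/s_0$, and at
level $l$ it is at most $32\cdot2^lR_{s_0}/s_0$. The levels we count therefore contain
$\cO(\Lambda')$ rounds in total. Within level $l$, the radii double from round to round
and are at most $32R_{s_l}$. Each doubling multiplies
$N_i(\rho,s_l\rho)=(M_i\rho^{\nu_i}/s_l)^{2/(1+3\nu_i)}$ by at least $2^{\nu_i/2}$.
Hence the sum of $N_i(\rho,s_l\rho)$ over level $l$ is
$\cO(\min\{\nu_i^{-1},\Lambda'\}G_i(\varepsilon_l))$.

Finally, $G_i(\varepsilon_{l+1})\ge2^{\zeta_i/2}G_i(\varepsilon_l)$, and
$G_i(\varepsilon_l)=\cO(G_i(\varepsilon))$ on the levels we count. Summing over these
levels and applying Theorem~\ref{thm:CUS} completes the proof.
\end{proof}

For two smooth, possibly nonconvex summands and quadratic growth, the bound is
$\cO(\sqrt{M_i/\mu}\,\log(2\varepsilon_0/\varepsilon)+\Lambda')$. This is the rate of
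\cite{Kov22}, now with constraints and without knowledge of $M_1$, $M_2$, or $\mu$. For
$\nu_i=0$ our bound has a multiplicative logarithm, which the single-oracle method of
\cite{JTZ26} avoids.

\subsection{Nonconvex summands with exponent zero}
Contraction does not reduce a H\"older constant of exponent zero, which is why Case N
excludes this value. Separation still holds there if we allow randomization and know
the constants of one summand. The idea is to correct the frozen gradient at a randomly
chosen inner point, much as in randomized midpoint methods \cite{SL19}. The method and
the proof are given in the appendix.

\begin{proposition}\label{prop:rand}
Assume only \eqref{eq:holder} and \eqref{eq:convex}, with any $\nu_1,\nu_2\in[0,1]$.
Suppose that $\cN_2\ge1$ and that $(M_2,\nu_2)$ is known. There is a randomized method,
using none of $M_1$, $\nu_1$, and $V^*$, that holds a point $x$ with
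$\mathbb EF(x)-F^*\le\varepsilon$ after $\cO(\cN_2)$ calls to $f_2$ and
$\cO(\cN_1+\cN_2)$ calls to $f_1$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}
For positive H\"older exponents, convexity of the sum is enough for parameter-free
gradient sliding in any Bregman geometry. Each summand is called at its own optimal
rate, up to a factor depending on its exponent and an additive logarithm. For convex
summands, the subgradient counts are optimal up to absolute constants for all exponents.
We do not know whether Proposition~\ref{prop:rand} can be made deterministic or fully
parameter-free. The best dependence on $\nu_i$ in Theorem~\ref{thm:main}(a) also
remains open.

\appendix
\section{Deferred proofs}

\begin{proof}[Proof of Lemma~\ref{lem:A}]
(a) Let $a=|w_k-w_{k-1}|$, so that $|v_k-y_k|=\alpha_ka$. We have
\[
B_k\alpha_k^{1+\nu}=b_k\alpha_k^\nu\le2^{1+\nu}K^{-1-\nu},\qquad
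\tfrac{2^{1+\nu}}{1+\nu}\le2,\qquad
a^{1+\nu}\le K^{\frac{1-\nu}2}\big(a^2+\tfrac1K\big).
\]
The last inequality is $(\sqrt Ka)^{1+\nu}\le Ka^2+1$. Consequently,
\[
B_k[h(v_k)-\ell_h(v_k;y_k)]\le2\kappa K^{-q(\nu)}\big(a^2+\tfrac1K\big)
\le\tfrac\theta2\big(a^2+\tfrac1K\big).
\]

(b) Since $\sum_kb_k=1$ and $v=\sum_kb_kw_k$, convexity gives $W(v)\le S$. Let
$d_k=|w_k-c|$ and $m_k=B_k^{-1}\sum_{j\le k}b_jd_j$, with $d_0=m_0=0$. Then
$|v_k-c|\le m_k$. We use the standard proof of Hardy's inequality. From
$m_{k-1}^2\ge2m_{k-1}m_k-m_k^2$ and $B_{k-1}m_{k-1}=B_km_k-b_kd_k$ we get
\[
B_km_k^2-B_{k-1}m_{k-1}^2\le b_k(2d_km_k-m_k^2).
\]
Summing and applying the Cauchy--Schwarz inequality gives
$\sum_kb_km_k^2\le4\sum_kb_kd_k^2$. Also $\sum_kb_kd_k^2\le2S$, and $b_k\le2b_{k-1}$
for $k\ge2$. Thus $\sum_kb_k(d_{k-1}^2+m_{k-1}^2)\le20S$, which implies
\begin{equation}\label{eq:hardy}
\sum_kb_k|y_k-c|^2\le20S,\qquad\sum_kb_k|w_{k-1}-v_{k-1}|^2\le40S.
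\end{equation}
By \eqref{eq:nearly}, $\ell_h(u;y_k)\le h(u)+\beta(1+4W(u)+2|y_k-c|^2)$. Averaging with
the weights $b_k$ proves \eqref{eq:A2}.

Let $\psi_0=\theta W$ and $\psi_k^*=\min_X\psi_k$, so that $\psi_0^*=0$. Since
$\psi_{k-1}$ is $\theta$-strongly convex with minimizer $w_{k-1}$,
\[
\psi_k^*-\psi_{k-1}^*\ge\tfrac\theta2|w_k-w_{k-1}|^2+b_k\ell_h(w_k;y_k)+\lambda b_kW(w_k).
\]
The test was passed and $B_kv_k=B_{k-1}v_{k-1}+b_kw_k$, so
\[
B_kh(v_k)\le B_{k-1}\ell_h(v_{k-1};y_k)+b_k\ell_h(w_k;y_k)
+\tfrac\theta2|w_k-w_{k-1}|^2+\tfrac\theta{2K}.
\]
Moreover, $|v_{k-1}-y_k|=\alpha_k|w_{k-1}-v_{k-1}|$ and
$B_{k-1}\alpha_k^{1+\eta}\le b_k$. By \eqref{eq:nearly},
\[
B_{k-1}\ell_h(v_{k-1};y_k)\le B_{k-1}h(v_{k-1})+\beta b_k(1+|w_{k-1}-v_{k-1}|^2).
\]
Combine the last three inequalities, sum over $k$, and use \eqref{eq:hardy}. We obtain
\[
h(v)+\lambda S\le\psi_K^*+\tfrac\theta2+\beta(1+40S).
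\]
Since $\psi_K^*\le\ell(u)+(\lambda+\theta)W(u)$, this proves \eqref{eq:A1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
We modify $\CUS(x_0,\rho,\delta)$ as follows. Start both counters at the least power of
two that is at least $\max\{1,2^{24}N_2(\rho,\delta)\}$. The counter $T_2$ never
changes, so $\out=2$ throughout. By \eqref{eq:kappa}, $\kappa:=\kappa_2\le2^{-10}$.
Write $\Phi=h+e$, where
\[
h=\phi_1+\ell_{\phi_2}(\cdot;c),\qquad e=\phi_2-\ell_{\phi_2}(\cdot;c).
\]
An attempt computes $(w,\ell)=\cA(h,\frac14,\frac14,K)$ and doubles $T_1$ if this
fails. Otherwise the attempt is accepted. It draws an index $k$ with probability $b_k$
and sets
\[
\hat p=\nabla\ell+e'(y_k),\qquad z^+=\argmin_{u\in X}\{\ip{\hat p}{u}+W(u)\}.
\]
The updates of $x$ and $t$ are unchanged. By Lemma~\ref{lem:A}(a) and \eqref{eq:kappa},
failure requires $T_1<2^{12}N_1(\rho,\delta)$. Counting as in Theorem~\ref{thm:CUS},
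every realization makes $\cO(1+N_2(\rho,\delta))$ calls to $f_2$ and
$\cO(1+N_1(\rho,\delta)+N_2(\rho,\delta))$ calls to $f_1$.

We show that \eqref{eq:onestep} holds in conditional expectation over the draw. The
affine function $\bar\ell:=\sum_kb_k\ell_\Phi(\cdot;y_k)$ satisfies $\bar\ell\le\Phi$
and $\nabla\bar\ell=\mathbb E\hat p$. We have $|e(u)|\le\kappa(1+2W(u))$, and therefore
\[
-\ell_e(u;y_k)\le-e(u)+\kappa(1+|u-y_k|^2)\le\kappa(2+6W(u)+2|y_k-c|^2).
\]
By \eqref{eq:hardy}, $\ell(u)\le\bar\ell(u)+\kappa(2+6W(u)+40S)$. Also
$\Phi(w)\le h(w)+\kappa(1+2S)$. The computation \eqref{eq:hnearly} is valid for every
exponent, so \eqref{eq:A1} holds with $\beta=\kappa$. Together these give
\[
\Phi(w)+(\tfrac14-82\kappa)S\le\bar\ell(u)+(\tfrac12+6\kappa)W(u)+\tfrac18+4\kappa,
\qquad\forall u\in X.
\]
Evaluating at $z^+$ and using $\kappa\le2^{-10}$, we get
$\Phi(w)+\frac18S\le\bar\ell(z^+)+\frac34W(z^+)+\frac14$.

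Let $\xi=\hat p-\nabla\bar\ell$, and fix a deterministic $u\in X$. By \eqref{eq:three}
and $\bar\ell\le\Phi$,
\[
\Phi(w)+\tfrac18S\le\Phi(u)+\frac{V(z,u)-V(z^+,u)}{\rho^2\tau}+\ip{\xi}{u-c}
+\big[\ip{\xi}{c-z^+}-\tfrac14W(z^+)\big]+\tfrac14.
\]
The term $\ip{\xi}{u-c}$ has conditional mean zero, and the bracket is at most
$2|\xi|_*^2$. Since $|e'(y_k)|_*^2\le\kappa^2(1+|y_k-c|^2)$,
\[
2\,\mathbb E|\xi|_*^2\le8\sum_kb_k|e'(y_k)|_*^2\le8\kappa^2(1+20S)\le\tfrac14+\tfrac18S.
\]
This proves \eqref{eq:onestep} in conditional expectation. The times $t$ are
deterministic, so the proof of Proposition~\ref{prop:conv} gives \eqref{eq:conv} in
expectation.

Finally, take $\delta=\varepsilon/2$ and define $\rho_0$ by $N_2(\rho_0,\varepsilon)=1$.
Then $\rho_0\le\sqrt{V^*}$, because $\cN_2\ge1$. Run the modified method with radii
$\rho_0,2\rho_0,4\rho_0,\dots$ and keep the best output. The first run with radius at
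least $\sqrt{V^*}$ has expected error at most $\varepsilon$. Every run has
$N_2(\rho,\delta)\ge1$, so the costs up to that run sum geometrically to the stated
bounds.
\end{proof}

\end{document}
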